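# Iterated quotient of Wishart matrices, chiral band matrices, and Painlevé structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the quotient $aA(1+bB)^{-1}$ of two $n\times n$ Wishart matrices, with $a=b$, becomes when it is nested into itself indefinitely. The resulting continued fraction governs a chiral random band matrix, the $n$-channel version of Dyson's disordered chain. We find the large-$n$ scaling limit of the density of states of the infinite chain near the band center. For real, complex and quaternion matrices it is given in closed form by the Painlevé III transcendent of McCoy, Tracy and Wu. The result is proved for degrees of freedom $n_A,n_B\ge n$ with $n-|n_A-n_B|\to\infty$, along sequences on which $(n+n_A-n_B)/2$ converges modulo 1 (modulo 2 for quaternions). It covers band matrices with independent Gaussian blocks.

## I. Introduction

Sums, products and ratios of Wishart matrices supply many of the exactly solvable ensembles of random matrix theory. Kumar [1] solved four such models for complex matrices, and pointed to the real and quaternion cases and to large dimensions as further directions. His first model is the quotient $aA(1+bB)^{-1}$, which can be substituted into its own denominator. What does it become when the substitution is repeated indefinitely, and how does the result behave for large $n$?

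For $n=1$ the repeated quotient is the continued fraction with which Dyson solved his disordered chain [2,3]. For general $n$ it describes a wire with $n$ channels and purely off-diagonal disorder. The density of states of such wires is singular at the band center, in a way that depends on the parity of the number of channels [4]. For continuum models, Titov, Brouwer, Furusaki and Mudry [5] and Grabsch and Texier [6] expressed it through determinants and Pfaffians of growing size, and extracted its leading behavior at zero energy. Wide wires have also been studied with the sigma model [7]. As far as we know, only asymptotes have been obtained in the wide limit, and not the function that connects them. An analogous function at the spectral edge of a non-chiral continuum model was recently found in terms of Painlevé I [8,9].

In the present work we determine the band-center function, with proof, for the chain generated by the iterated quotient in all three symmetry classes. For complex Gaussian blocks the answer is especially short. In units of its semicircle value, the density of states at energy $x(n/2)^{-3/2}$ tends to
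$$
\operatorname{Re}\,\eta(8e^{i\pi/4}\sqrt x)^{2}\quad(n\text{ even}),\qquad
\operatorname{Re}\,\eta(8e^{i\pi/4}\sqrt x)^{-2}\quad(n\text{ odd}),
$$
where $\eta$ is the Painlevé transcendent of the two-dimensional Ising model.

Section II introduces the transcendent. Section III defines the model and states the general result. The complex case is proved in Sec. IV and the other two in Sec. V. Section VI concludes, and three derivations are placed in the Appendices.

## II. A Painlevé transcendent

We need the third Painlevé equation in the form
$$
(r\partial_r)^2\ln\eta=\frac{r^2}{4}\,(\eta^2-\eta^{-2}).\tag{1}
$$
For real $\sigma$, let $\|\sigma\|$ be the distance to the nearest integer. We write $\eta=\eta_\sigma$ for the solution that is positive and finite on $0<r<\infty$ and satisfies
$$
\lim_{r\to0}\frac{\ln\eta}{\ln r}=1-4\|\sigma\|.\tag{2}
$$

There is at most one such solution. With $\psi=-\ln\eta$ and $s=\ln r$, Eq. (1) reads $\psi_{ss}=\frac12e^{2s}\sinh2\psi$, so $|\psi|$ is convex in $s$. A positive slope of $|\psi|$ would force blow-up at finite $s$. Hence $\ln\eta$ and $r\partial_r\ln\eta$ are bounded for $r\ge1$. The difference of two solutions obeys $\Delta_{ss}=V\Delta$ with $V>0$. Thus $|\Delta|$ is convex, bounded at $+\infty$ and $o(|s|)$ at $-\infty$. It is therefore constant, and so zero.

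Existence, and analytic continuation to $|\arg r|\le\pi/4$, will follow from Sec. IV. Uniqueness gives $\eta_{\sigma+1/2}=1/\eta_\sigma$ and $\eta_{1/4}=1$.

These solutions are classical [10,11]. Let $\mathcal K$ act on $L^2(0,\infty)$ with kernel $e^{-r(u+1/u+v+1/v)/4}/(u+v)$. For $|\lambda|\le1/\pi$, the ratio
$$
\eta=\frac{\det(1-\lambda\mathcal K)}{\det(1+\lambda\mathcal K)}\tag{3}
$$
is a positive solution of Eq. (1) with small-$r$ exponent $\frac2\pi\arcsin\pi\lambda$. It thus equals $\eta_\sigma$ when $\pi\lambda=\cos2\pi\sigma$. The Ising case is $\sigma=0$. We use Eq. (3) only to read off large-$r$ behavior.

## III. Iterated quotient of Wisharts

### A. Matrix model and probability density

The index $\beta=1,2,4$ refers to real, complex and quaternion matrices. Quaternion matrices are written as $n\times n$ complex matrices with $n$ even. Traces, determinants and multiplicities refer to that form.

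Put $\kappa=1$ for $\beta=2$ and $\kappa=\frac12$ otherwise. A Wishart matrix with $p$ degrees of freedom has the law
$$
\text{const}\cdot e^{-\kappa\operatorname{tr}A}(\det A)^{\kappa p}\,d_*A,\tag{4}
$$
where $d_*A$ is the congruence-invariant measure on positive matrices. Its mean is $p$ times the identity. We abbreviate $p=n_A$, $q=n_B$ and allow any real $p,q\ge n$.

Let $A_1,A_2,\dots$ be independent Wishart matrices with $p,q,p,q,\dots$ degrees of freedom. Set $W_j=A_j^{1/2}O_j$, where the $O_j$ are independent Haar orthogonal, unitary or symplectic matrices. When $p=q=n$, the $W_j$ have independent Gaussian entries. For $t>0$ consider
$$
X_j=t^{-1}W_j(1+X_{j+1})^{-1}W_j^\dagger .\tag{5}
$$
Stopping at $X_3=0$ gives a matrix $X_1$ with the eigenvalues of Kumar's quotient at $a=b=1/t$.

To find the limit of infinite depth, consider the joint law
$$
\text{const}\cdot(\det X)^{\kappa p}(\det Y)^{\kappa q}e^{-\kappa t\operatorname{tr}(X+Y+XY)}\,d_*X\,d_*Y.\tag{6}
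$$
Given $Y$, the matrix $X$ is distributed as $t^{-1}(1+Y)^{-1/2}A_1(1+Y)^{-1/2}$. Its marginal is therefore the law of $t^{-1}W_1(1+Y)^{-1}W_1^\dagger$, since both laws are invariant and have the same eigenvalue distribution. The same holds with $X,p$ and $Y,q$ exchanged, so the recursion (5) alternates between the two marginals.

Appendix A shows that $X_1$ converges in law to $X$ as the depth grows. For $\beta=2$ the biorthogonal ensemble of Ref. [1] thus turns into the unitary ensemble with weight $\lambda^{p-n}(1+\lambda)^{-q}e^{-t\lambda}$. The relation between Wishart and Kummer laws used here is known [3,12].

The normalization of Eq. (6) is governed by
$$
F=\mathbb E\,e^{-\kappa\operatorname{tr}A_1A_2/t}=\mathbb E\det(1+A_1/t)^{-\kappa q}=\mathbb E\det(1+A_2/t)^{-\kappa p}.\tag{7}
$$
We introduce
$$
k=\frac{n-p+q}2,\qquad l=\frac{n+p-q}2,\qquad m=\frac{p+q-n}2,\qquad\Omega=kl+lm+mk,
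$$
so that $n=k+l$, $p=l+m$, $q=k+m$ and $m\ge\max(k,l)$. With $\vartheta=t\partial_t$, put
$$
H_n=\kappa^{-1}\vartheta\ln F-\Omega.\tag{8}
$$
By Appendix A, $H_n$ is a bounded nonincreasing function of $t$.

### B. Eigenvalue statistics

Let $J$ be the Hermitian block-tridiagonal matrix with $2L$ zero diagonal blocks and $J_{j,j+1}=W_j$. Its eigenvalues are $\pm E_1,\dots,\pm E_{nL}$ with $E_i\ge0$. The integrated density of states $N(E)$ is the weak limit of $L^{-1}\mathbb E\,\#\{i:E_i\le E\}$ as $L\to\infty$. Dyson's argument, adapted in Appendix A, shows that it exists and that
$$
\int\frac{t}{t+E^2}\,dN(E)=-\frac{\partial H_n}{\partial m}\Big|_{k,l,t}.\tag{9}
$$

**Main result.** *Let $p,q\ge n$ vary with $n$ so that $k,l\to\infty$ and $l\to\sigma$ modulo 1 (modulo 2 if $\beta=4$). Put $\mathcal N_n(x)=m\,N(x/\sqrt{klm})$. Then*
$$
\mathcal N_n(x)\longrightarrow\frac2\pi\int_0^x\rho_\beta(x')\,dx'\tag{10}
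$$
*uniformly for bounded $x\ge0$. On each compact subset of $x>0$, the derivative $\mathcal N_n'$ exists for large $n$ and tends uniformly to $\frac2\pi\rho_\beta$. Here*
$$
\rho_\beta(x)=\operatorname{Re}\Big[\eta^2-\frac2r\frac{d}{dr}\big(r\eta\,g_\beta\big)\Big]_{r=8e^{i\pi/4}\sqrt x},\qquad\eta=\eta_\sigma,\tag{11}
$$
*with $g_1=-1$, $g_2=0$ and*
$$
g_4=\begin{cases}\tanh\big(\frac14\int_0^r\eta\big),&\cos\pi\sigma>0,\\[2pt] 1,&\cos\pi\sigma=0,\\[2pt] \coth\big(\frac14\int_0^r\eta\big),&\cos\pi\sigma<0.\end{cases}\tag{12}
$$

For Gaussian blocks, $k=l=m=n/2$. The energy scale is then of order $n^{-2}$ times the width of the spectrum, and $\rho_\beta=1$ is the semicircle value. For $\beta=1,2$ we have $\sigma=0$ for even $n$ and $\sigma=\frac12$ for odd $n$. Equation (22) below gives the following behavior as $x\to0$.

| | $n$ even | $n$ odd |
|---|---|---|
| $\rho_1$ | $\ln(1/x)$ | $\pi/[2x\ln^3(1/x)]$ |
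| $\rho_2$ | $4\pi x\ln(1/x)$ | $\pi/[4x\ln^3(1/x)]$ |

These agree, constants included, with the wide-wire asymptotes in Table II of Ref. [5] when the energy variable there is set equal to $2\beta x$.

For large $x$, Eq. (3) gives
$$
\rho_2=1-\frac4\pi\cos(2\pi\sigma)\operatorname{Re}K_0(8e^{i\pi/4}\sqrt x)+O(e^{-8\sqrt{2x}}),
$$
where $K_0$ is the modified Bessel function. Up to terms exponentially small in $\sqrt x$, it also gives $\rho_1=1+1/(4\sqrt{2x})$ and $\rho_4=1-1/(4\sqrt{2x})$. At $\sigma=\frac14$, the formulas $\rho_2=1$ and $\rho_1=1+1/(4\sqrt{2x})$ hold for every $x>0$.

We now reduce the main result to a statement about $H_n$. Put $T=klm\,t$, and let $\delta$ denote $m\partial_m$ at fixed $k,l,T$. Equation (9) becomes
$$
S_n(T):=\int\frac{T}{T+x^2}\,d\mathcal N_n(x)=-\vartheta H_n-\delta H_n.\tag{13}
$$
By the *closed sector* we mean $T\ne0$, $|\arg T|\le\pi$, on the Riemann surface of $\ln T$.

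Suppose $S_n$ converges on a positive interval. By the continuity theorem for Stieltjes transforms, $\mathcal N_n$ has a vague limit $\mathcal N$, and on $|\arg T|<\pi$
$$
S_n\to S=\text{const}\cdot T+\int \frac{T}{T+x^2}\,d\mathcal N(x).
$$
Two consequences will be used.

(i) $S$ grows at most like the inverse distance to the negative axis. If $S=-\vartheta H$ with $H$ meromorphic near the closed sector, then $H$ has no pole in that sector, since $S$ would have a multiple pole.

(ii) If $H$ is also bounded as $T\to0^+$, then $S(0^+)=0$, and $\mathcal N$ has no atom at zero.

The inversion formula is $\mathcal N_n'(x)=\frac{2}{\pi x}\operatorname{Im}S_n(e^{i\pi}x^2)$. It therefore suffices to check (ii) and to prove that
$$
S_n\to S=\mu^2-\vartheta(\mu g_\beta),\qquad \mu=T^{1/4}\eta,\qquad r=8T^{1/4},\tag{14}
$$
uniformly near each compact subset of the closed sector.

## IV. Complex matrices

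### A. Finite dimension

Put $\alpha_1=p-n+1$ and $\alpha_2=q-n+1$. From now on a subscript $n+j$ refers to the parameters $(n+j,p+j,q+j)$. This keeps $\alpha_1,\alpha_2$ fixed and adds $j/2$ to each of $k,l,m$.

Apply Andréief's formula to the eigenvalues of $A_1$ in Eq. (7), using the bases $\lambda^i$ and $(\lambda+t)^{n-1-j}$. This gives
$$
F_n=\frac{(-t)^{n(n-1)/2}}{\prod_{j<n}j!}\det\big[t^{\alpha_1+i}\,U(\alpha_1+i,\alpha_1-\alpha_2+i-j+1;t)\big]_{i,j=0}^{n-1},\tag{15}
$$
where $U$ is Tricomi's function. In particular, $F_n$ is entire in $p$, $q$ and $\ln t$. The Barnes integral for $U$, followed by row and column operations, yields
$$
F_n=\frac{(-t)^{n(n-1)/2}D_n}{\prod_{j<n}j!\,\Gamma(\alpha_1+j)\Gamma(\alpha_2+j)},\qquad D_n=\det\Big[\int s^{i+j}w(s)\frac{ds}{2\pi i}\Big]_{i,j=0}^{n-1},\tag{16}
$$
$$
w(s)=\Gamma(s)\Gamma(\alpha_1-s)\Gamma(\alpha_2-s)\,t^s.
$$
The contour is a vertical line with $0<\operatorname{Re}s<\min\alpha_i$. Since $\vartheta w=sw$, Jacobi's identity gives $\vartheta^2\ln D_n=D_{n+1}D_{n-1}/D_n^2$. Equivalently,
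$$
\mu_n^2:=-\vartheta^2\ln F_n=\frac{npq}{t}\,\frac{F_{n+1}F_{n-1}}{F_n^2}.\tag{17}
$$
The right side is positive for $t>0$, and we take $\mu_n>0$.

### B. Large dimension

With $G$ the Barnes function, define
$$
\tau_n(T)=\frac{G(1+n)G(1+p)G(1+q)}{[G(1+k)G(1+l)G(1+m)]^2}\,t^{-\Omega}F_n,\tag{18}
$$
so that $H_n=\vartheta\ln\tau_n$. Appendix B proves that $\tau_n\to\tau_\sigma$ and $\delta\tau_n\to0$, locally uniformly in $\ln T\in\mathbb C$. The limit is entire, even and 1-periodic in $\sigma$. For $2\sigma\notin\mathbb Z$ it equals
$$
\tau_\sigma=\frac{T^{\sigma^2}}{G(1+2\sigma)G(1-2\sigma)}\sum_{|\mathcal U|=|\mathcal V|}(-1)^{|\mathcal U|}\det\Big[\frac1{u+v}\Big]^2_{u\in\mathcal U,v\in\mathcal V}\prod_{u\in\mathcal U}c_uT^u\prod_{v\in\mathcal V}c_vT^v.\tag{19}
$$
Here $\mathcal U,\mathcal V$ run over finite sets of exponents $u=\frac12\pm\sigma+j$ with $j=0,1,\dots$, and
$$
c_u=\pm\frac{\pi}{\sin2\pi\sigma}\,\frac{1}{j!^2\,\Gamma(1\pm2\sigma+j)^2}.
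$$
Series of this type are known for Painlevé III tau functions [13], and a related parity-dependent confluence is studied in Ref. [14]. We derive what we need directly.

For fixed $s$, the asymptotics of $G$ give
$$
\frac{G(1+z+s)G(1+z-s)}{G(1+z)^2}=z^{s^2}(1+o(1)),\qquad z\to\infty.\tag{20}
$$
Insert Eq. (18) into Eq. (17) and use Eq. (20) with $s=\frac12$. The second difference of $\Omega$ is $\frac32$, and the factor $npq$ cancels. By periodicity, the limit is
$$
\vartheta^2\ln\tau_\sigma=-\sqrt T\,\frac{\tau_{\sigma+1/2}^2}{\tau_\sigma^2}.\tag{21}
$$

Now let $|\sigma|<\frac12$, and let $T\to0$ with bounded argument. In the sum in Eq. (19), the terms with $|\mathcal U|\ge2$ contribute $O(T^2)$. Applying $\vartheta^2$ to those with $|\mathcal U|=1$ gives $-\phi^2$, where $\phi=\sum_uc_uT^u$. The function $\phi$ is regular at $\sigma=0$, so both statements persist there by the maximum principle. Hence
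$$
-\vartheta^2\ln\tau_\sigma=\phi^2\,(1+O(T^c))
$$
for some $c>0$. In particular $\tau_\sigma\not\equiv0$, and Eq. (21) at $\sigma=0$ shows that $\tau_{1/2}\not\equiv0$ as well.

For any real $\sigma$, Eq. (13) now gives $S_n\to-\vartheta^2\ln\tau_\sigma$ wherever $\tau_\sigma\ne0$. By (i), $\tau_\sigma$ has no zero in the closed sector. As a limit of positive functions, it is therefore positive for $T>0$.

Set $\eta=\tau_{\sigma+1/2}/\tau_\sigma$ and $\mu=T^{1/4}\eta$. Subtracting Eq. (21) at $\sigma$ from the same equation at $\sigma+\frac12$ gives Eq. (1), with $r=8T^{1/4}$. The leading terms of $\phi$ and the relation $\mu_\sigma\mu_{\sigma+1/2}=\sqrt T$ give
$$
\mu=(1+O(T^c))\times\begin{cases}-\sqrt T\,(\ln T+4\gamma_E),&\sigma=0,\\[2pt] \dfrac{\Gamma(2\sigma)}{\Gamma(1-2\sigma)}\,T^{1/2-\sigma},&0<\sigma<\frac12,\\[8pt] -1/(\ln T+4\gamma_E),&\sigma=\frac12,\end{cases}\tag{22}
$$
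where $\gamma_E$ is Euler's constant. These estimates hold in sectors and so may be differentiated. They imply Eq. (2), and hence $\eta=\eta_\sigma$.

This proves Eq. (14) for $\beta=2$. The limit $H^{(2)}=\vartheta\ln\tau_\sigma$ satisfies $\vartheta H^{(2)}=-\mu^2$, so Eq. (22) shows that it is bounded at zero, as (ii) requires. For later use,
$$
H^{(2)}=\sigma^2+O(\mu^2)\qquad(T\to0,\ |\sigma|<\tfrac12).\tag{23}
$$

## V. Real and quaternion matrices

In this section upper signs refer to $\beta=1$ and lower signs to $\beta=4$.

### A. Finite dimension

We compare each ensemble with the complex one at the same $n,p,q,t$. Put
$$
y_n=H_n^{(2)}-H_n^{(\beta)},\qquad\varepsilon_n=\tfrac12\big(t-H^{(2)}_{n+1}+H^{(2)}_{n-1}\big).
$$
Appendix C proves that $y_n$ never vanishes for $t>0$, and that it obeys the exact relations
$$
\vartheta\ln\frac{|y_n|}{\mu_n}=\frac12\Big(y_n-\frac{\mu_n^2}{y_n}\Big)\pm\varepsilon_n,\tag{24}
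$$
$$
\frac{\mu_n^2}{y_n}=y_{n\pm2}\pm2\varepsilon_{n\pm1}.\tag{25}
$$
As $t\to\infty$ at fixed $n$, each $y$ stays bounded while $2\varepsilon=t+O(1)$. Equation (25) therefore fixes the sign, and $\pm y_n>0$ for all $t>0$.

Define $\xi_n=(\mu_n-|y_n|)/(\mu_n+|y_n|)$, which lies in $(-1,1)$. Then
$$
H_n^{(\beta)}=H_n^{(2)}\mp\mu_n\frac{1-\xi_n}{1+\xi_n},\qquad
\vartheta\xi_n=\pm\Big[\mu_n\xi_n-\frac{\varepsilon_n}2(1-\xi_n^2)\Big],\tag{26}
$$
$$
\mu_n\frac{1+\xi_n}{1-\xi_n}=\mu_{n\pm2}\frac{1-\xi_{n\pm2}}{1+\xi_{n\pm2}}+2\varepsilon_{n\pm1}.\tag{27}
$$

### B. Large dimension

We use the same $T$ and $\delta$ for $n$ and its neighbors. This changes no limit, because their own scaling variables are $T(1+o(1))$, uniformly for the complex $m$ of Appendix B. Section IV and periodicity in $\sigma$ give
$$
\mu_{n+j}\to\mu\ \ (j\text{ even}),\qquad\varepsilon_{n+j}\to0,\qquad\delta\mu_{n+j}\to0,\qquad\delta\varepsilon_{n+j}\to0\tag{28}
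$$
for each fixed $j$, uniformly near compact subsets of the closed sector.

*The limit of $\xi_n$.* By Eq. (26), the $\xi_n$ are locally equicontinuous on $T>0$. Every subsequential limit satisfies $\vartheta\xi=\pm\mu\xi$ and $|\xi|\le1$ on the whole half-line.

For $\beta=1$ this forces $\xi=0$, because $\mu\asymp T^{1/4}$ at infinity by Sec. II.

For $\beta=4$, put
$$
I=\int_0^T\mu\,\frac{dT}{T}=\frac12\int_0^r\eta\,dr.
$$
If $\cos\pi\sigma=0$, the integral diverges at zero by Eq. (22), and again $\xi=0$. Otherwise $\xi=Ce^{-I}$ with $|C|\le1$, and we must find $C$.

Suppose $\cos\pi\sigma>0$, and choose the representative with $|\sigma|<\frac12$. The $n/2$ distinct eigenvalues of $A_1$ have density proportional to
$$
\prod_{i<j}(\lambda_i-\lambda_j)^4\prod_i\lambda_i^{p-n+1}e^{-\lambda_i},
$$
and $F=\mathbb E\prod_i(1+\lambda_i/t)^{-q}$. For even $K\in[0,n]$, restrict the integral to the region where $K/2$ eigenvalues lie in $[t,2t]$ and the others in $[1,2]$. For small $t$ this gives
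$$
F^2\ge\text{const}\cdot t^{K(p-n)+K^2+(n-K)q}=\text{const}\cdot t^{\Omega+(K-k)^2}.
$$
Since $H_n^{(4)}$ is nonincreasing, it follows that $H_n^{(4)}\le(K-k)^2$ for all $t$. Taking for $K$ the even integer nearest to $k$, we obtain in the limit
$$
H^{(2)}+\mu\,\frac{1-\xi}{1+\xi}\le\sigma^2.
$$
Equation (23) then forces $\xi\to1$ as $T\to0$, so $C=1$.

If $\cos\pi\sigma<0$, this argument applies to $n-2$. By Eq. (27) the limits of $\xi_n$ and $\xi_{n-2}$ are opposite, so $C=-1$.

In every case the limit is unique, $|\xi|<1$, and $\mp(1-\xi)/(1+\xi)=g_\beta$. Thus $H_n^{(\beta)}\to H^{(2)}+\mu g_\beta$. By Eq. (26) the derivatives converge too, so $-\vartheta H_n^{(\beta)}\to S$ for $T>0$, with $S$ as in Eq. (14).

*The derivative in $m$.* We must still show that the last term of Eq. (13) vanishes in the limit. Let $\zeta_n$ be the value of $\delta\xi_n$ at $T=1$. Applying $\delta$ to Eq. (26) gives a linear equation for $\delta\xi_n$, whose solution is
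$$
\delta\xi_n(T)=(\Phi(T)+o(1))\,\zeta_n+o(1),\qquad\Phi(T)=\exp\Big(\pm\int_1^T\mu\,\frac{dT}T\Big).
$$
Consequently,
$$
S_n(T)=S(T)\mp\Big(\frac{2\mu\Phi}{(1+\xi)^2}+o(1)\Big)\zeta_n+o(1).
$$
But $S_n\ge0$. For every $T>0$, therefore,
$$
\limsup_n(\pm\zeta_n)\le\frac{(1+\xi)^2S}{2\mu\Phi}=\frac{\mu(1+\xi^2)\pm(1-\xi^2)\,\vartheta\ln\mu}{2\Phi}.\tag{29}
$$

For $\beta=1$ the right side tends to zero as $T\to\infty$. Its numerator is $O(T^{1/4})$, while $\ln\Phi\asymp T^{1/4}$.

For $\beta=4$ it tends to zero as $T\to0$. There $\Phi\ge1$ and $\mu\to0$. By Eq. (22), either $\xi^2\to1$ with $\vartheta\ln\mu$ bounded, or $\vartheta\ln\mu\to0$.

Hence $\limsup(\pm\zeta_n)\le0$, and the same bound holds for $\zeta_{n\pm2}$. On the other hand, applying $\delta$ to Eq. (27) gives
$$
\zeta_{n\pm2}=-(1+o(1))\,\zeta_n+o(1).
$$
Together these imply $\zeta_n\to0$, and so $S_n\to S$ for $T>0$.

*Continuation to real energies.* By (i), $g_\beta$ has no pole in the closed sector. Equation (24) says that $g=-y_n/\mu_n$ solves
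$$
\vartheta g=\tfrac12\mu_n(1-g^2)\pm\varepsilon_ng.
$$
At $T=1$ we have shown $g\to g_\beta$ and $\delta g\to0$. By Eq. (28) and continuous dependence for this equation and its linearization, both limits hold uniformly near every compact subset of the closed sector. This proves Eq. (14). Finally, $\mu g_\beta$ is bounded at zero by Eq. (22), so (ii) applies. The main result follows.

## VI. Conclusion and outlook

Iterating the quotient of two Wishart matrices leads to a chiral band matrix. We have shown that its density of states near the band center has a large-$n$ limit, described in all three symmetry classes by one family of Painlevé transcendents. The degrees of freedom enter only through the scales and through $\sigma$. This parameter interpolates continuously between the behavior of even and odd numbers of channels.

The result concerns the blocks of Sec. III A, with the length sent to infinity before $n$. The agreement with Ref. [5] suggests that Eq. (11) is universal for wide chiral wires, but we have not proved this. Chains of finite length, and the regime in which $n-|n_A-n_B|$ stays bounded, are natural next cases.

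## Appendix A: The continued fraction

Give the positive matrices the Riemannian metric $\|X^{-1/2}dX\,X^{-1/2}\|_2$, as in Ref. [15]. Inversion and congruence are isometries. The set $\{X\le M\}$ is geodesically convex, and on it $X\mapsto1+X$ multiplies lengths by at most $M/(1+M)$. Since $X_j\le M_j:=\|W_j\|^2/t$, two solutions of Eq. (5) started at depth $d$ satisfy
$$
\operatorname{dist}(1+X_1,1+X_1')\le\operatorname{dist}(1+X_d,1+X_d')\prod_{j<d}\frac{M_j}{1+M_j}.
$$
Take $X_d=0$, and draw $X_d'$ independently from the appropriate marginal of Eq. (6). The right side tends to zero in probability, and $X_1'$ has the law of $X$. Hence $X_1\to X$ in law, and likewise $X_2\to Y$. The bound $X_j\le M_j$ lets us pass to the limit in the expectations below.

The successive Schur complements of $1+iJ/\sqrt t$ are the matrices $1+X_j$, with $X_{2L}=0$. Thus
$$
\sum_i\ln(1+E_i^2/t)=\sum_j\ln\det(1+X_j).
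$$
Divide by $L$, take expectations, and let $L\to\infty$. The averaged counting measures have mass $n$ and bounded second moments. Every subsequential limit therefore satisfies
$$
\int\ln(1+E^2/t)\,dN=\mathbb E\ln\det(1+X)+\mathbb E\ln\det(1+Y)=-\kappa^{-1}(\partial_q+\partial_p)\ln F,
$$
where the last step uses the two determinant forms in Eq. (7). This transform determines $N$. Applying $\vartheta$, and using $\partial_p+\partial_q=\partial_m$ and $\partial_m\Omega=n$, gives Eq. (9).

Finally, the substitution $A_1=tX$ in Eq. (7) gives
$$
H_n+\Omega=np-t\,\mathbb E\operatorname{tr}X=np-p\,\mathbb E\operatorname{tr}(1+Y)^{-1}.
$$
At finite depth, $(1+X_2)^{-1}$ is the first diagonal block of $(1+J'^2/t)^{-1}$, where $J'$ is $J$ with its first site removed. That block lies between 0 and 1 and increases with $t$. So $H_n$ is bounded and nonincreasing.

## Appendix B: Residue expansion

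Write $k=K_1-\sigma$ and $l=K_2+\sigma$, with integers $K_1+K_2=n$. Here $\sigma$ is a free variable, and at first $2\sigma\notin\mathbb Z$. Put $s=m+\frac12+z$ in Eq. (16). The poles of $w$ to the right of the contour are
$$
z=\tfrac12+\sigma-K_1+j,\qquad z=\tfrac12-\sigma-K_2+j,\qquad j\ge0.
$$
The integrand decays factorially to the right, so the Cauchy–Binet formula gives
$$
D_n=\sum_{|\mathcal S|=n}\Delta(\mathcal S)^2\prod_{z\in\mathcal S}(-\operatorname{Res}_zw).
$$
The sum is over sets of these poles, and $\Delta$ is the Vandermonde determinant.

Let $\mathcal S_0$ consist of the first $K_1$ poles of the first family and the first $K_2$ of the second. Multiplying out the gamma functions, its contribution to $F_n$ is
$$
\frac{\prod_{c=k,l,m}G(1+c+\sigma)G(1+c-\sigma)}{G(1+n)G(1+p)G(1+q)\,G(1+2\sigma)G(1-2\sigma)}\;t^{\Omega+\sigma^2}.\tag{B1}
$$

Every other $\mathcal S$ arises by adding poles $u\in\mathcal U$ and removing poles $-v$ with $v\in\mathcal V$, where $u,v$ are exponents as in Eq. (19). Let $P(z)=\prod_{z'\in\mathcal S_0}(z-z')$. By Cauchy's determinant formula, the ratio of this term to that of $\mathcal S_0$ is
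$$
\det\Big[\frac1{u+v}\Big]^2\prod_{u\in\mathcal U}\operatorname{Res}_u(wP^2)\prod_{v\in\mathcal V}\operatorname{Res}_{-v}\frac1{wP^2}.
$$
The reflection formula gives $wP^2=\text{const}\cdot T^zR(z)\Sigma(z)$, where
$$
R(z)=\prod_{c=k,l,m}\frac{\Gamma(c+\frac12+z)}{\Gamma(c+\frac12)\,c^z},\qquad
\Sigma(z)=\frac{\Gamma(\frac12+\sigma-z)\Gamma(\frac12-\sigma-z)}{\Gamma(\frac12+\sigma+z)\Gamma(\frac12-\sigma+z)}.
$$
We have $\operatorname{Res}_u\Sigma=c_u$ and $1/\Sigma(z)=\Sigma(-z)$. Hence $F_n$ equals (B1) times the sum in Eq. (19), with
$$
c_u\ \text{replaced by}\ c_uR(u),\qquad c_v\ \text{replaced by}\ c_v/R(-v).
$$
No restriction on $\mathcal V$ is needed, because $1/R(-v)=0$ when $-v\notin\mathcal S_0$.

Now let $\sigma$ range over a compact subset of $\mathbb C\setminus\frac12\mathbb Z$, and $\ln T$ over a compact set. Let $K_1,K_2,|m|\to\infty$ with $|\arg m|\le\pi/4$. For fixed $u$, both $R(u)$ and $R(-u)$ tend to 1 uniformly.

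For $u=\frac12\pm\sigma+j$, increasing $j$ by one multiplies $R(u)$ or $1/R(-u)$ by three factors, each of modulus at most $1+(j+C)/|c|\le j+2$. Therefore
$$
|R(u)|+|1/R(-u)|\le C\,(j+1)!^3,\qquad|c_u|\le C\,(j+1)^C/j!^4.
$$
Also $\sum_v|u+v|^{-2}\le C$, so Hadamard's inequality bounds the squared determinant by $C^{|\mathcal U|}$. The series is thus dominated by $\sum_dC^d/d!^2$, and the exact identity extends analytically to these complex parameters. Dominated convergence and Eq. (20) give $\tau_n\to\tau_\sigma$ uniformly.

By Eq. (15), $\tau_n$ is analytic in $\sigma$ at the points of $\frac12\mathbb Z$ as well. The maximum principle extends the uniform convergence to them. The limit does not depend on $m$, so Cauchy's estimate on a disk of radius $m/2$ gives $\delta\tau_n\to0$.

The triples $(K_1,K_2,\sigma)$ and $(K_1+1,K_2-1,\sigma+1)$ describe the same $\tau_n$, which proves periodicity. Evenness is visible in Eq. (19).

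## Appendix C: The Riccati equation

We relate skew-orthogonal to orthogonal polynomials through a skew operator. The idea comes from Refs. [16,17], and Ref. [9] uses it for a cubic weight. Here the operator is a difference operator in the Barnes variable.

*Orthogonal polynomials.* All $s$-integrals below follow the contour of Eq. (16), with measure $ds/2\pi i$. Let $\mathcal P_j$ be the polynomials of degree less than $j$, and put $(f,\tilde f)=\int f\tilde fw$. Since $D_j\ne0$, there are monic orthogonal polynomials $\pi_j=s^j+\gamma_js^{j-1}+\cdots$. They satisfy
$$
h_j=(\pi_j,\pi_j)=D_{j+1}/D_j,\qquad\gamma_j=-\vartheta\ln D_j,\qquad h_j/h_{j-1}=-\mu_j^2.
$$
Define
$$
\mathcal Df(s)=(\alpha_1-s)(\alpha_2-s)f(s-1)-ts\,f(s+1).
$$
With $\chi_j=j+\alpha_1+\alpha_2+t$, we have
$$
\mathcal D(s^j+bs^{j-1}+\cdots)=s^{j+2}+(b-\chi_j)s^{j+1}+\cdots.\tag{C1}
$$
Equations (8) and (16) give
$$
2\varepsilon_n=\chi_{n-1}+\gamma_{n+1}-\gamma_{n-1}=\chi_{n-1}-\vartheta\ln(h_nh_{n-1}).\tag{C2}
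$$

*Pfaffian form of $F$.* Put $\theta=\beta/2$. Let $n'$ be the number of distinct eigenvalues, and let Tr and Det count each of them once. We use the following facts about the spherical functions $\varphi_z$, $z\in\mathbb C^{n'}$, of the positive cone (Ref. [18], Chaps. VII and XIV).

- $\varphi_z$ is homogeneous of degree $\sum z_j$, and $(\operatorname{Det}X)^c\varphi_z=\varphi_{z+c}$.
- For independent invariant $A,B$, one has $\mathbb E\varphi_z(A^{1/2}BA^{1/2})=\mathbb E\varphi_z(A)\,\mathbb E\varphi_z(B)$.
- For $\operatorname{Re}z_j>0$, one has $\int e^{-\operatorname{Tr}X}(\operatorname{Det}X)^{\theta(n'-1)/2}\varphi_z\,d_*X\propto\prod_j\Gamma(z_j)$.
- This transform is inverted by integrating against $\varphi_{-z}$ with the density $\prod_{i\ne j}\Gamma(z_i-z_j+\theta)/\Gamma(z_i-z_j)$.

Expand the exponential in Eq. (7) by the inversion formula, and average over $A_1,A_2$. Up to a factor independent of $t$,
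$$
F\propto t^{\theta n'(n'-1)/2}\int\prod_{i\ne j}\frac{\Gamma(z_i-z_j+\theta)}{\Gamma(z_i-z_j)}\prod_j\Gamma(z_j)\Gamma(a_1-z_j)\Gamma(a_2-z_j)\,\hat t^{\,z_j}dz_j.\tag{C3}
$$
Here $(a_i,\hat t)=(\alpha_i/2,t/2)$ for $\beta=1$ and $(\alpha_i+1,t)$ for $\beta=4$. All $z_j$ lie on one vertical line with $0<\operatorname{Re}z_j<\min a_i$.

For $\beta=1$ put $s=2z$. The density becomes $\prod_{i<j}(s_i-s_j)\tan\frac\pi2(s_i-s_j)$, up to a constant. Define
$$
v(s)=\Gamma(\tfrac s2)\Gamma(\tfrac{\alpha_1-s}2)\Gamma(\tfrac{\alpha_2-s}2)(\tfrac t2)^{s/2},\qquad
\langle f,\tilde f\rangle=\iint\tan\tfrac\pi2(s-s')\,f(s)\tilde f(s')v(s)v(s').
$$
Let $V_j=\mathcal P_j$ for even $j$. For odd $j$, let $V_j=\mathcal P_j\oplus\mathbb Ce$, where $\langle f,e\rangle=\int fv$ and $se=0$.

For $\beta=4$ put $s=z-1$. The density becomes the Vandermonde determinant of the points $s_j,s_j+1$. Let $V_j=\mathcal P_j$ for even $j$, and define
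$$
\langle f,\tilde f\rangle=\int\big[f(s+1)\tilde f(s)-f(s)\tilde f(s+1)\big]\,ts\,w(s)=(f,\mathcal D\tilde f).
$$
The last equality is a shift of contour by 1.

Let $\Pi_j$ be the Pfaffian of the form on $V_j$ in the monomial basis. De Bruijn's formulas [19], with Schur's Pfaffian identity for the product of tangents, turn Eq. (C3) into
$$
F\propto t^{n(n-1)/4}\,\Pi_n\quad(\beta=1),\qquad F\propto t^{n(n-2)/4}\,\Pi_n\quad(\beta=4).
$$
In particular, $\Pi_j\ne0$ for $t>0$.

For $j\equiv n$ modulo 2, let $Q_j\in s^j+V_j$ and $Q_{j+1}\in s^{j+1}+V_j$ be skew-orthogonal to $V_j$. Put $\omega_j=\langle Q_j,Q_{j+1}\rangle=\Pi_{j+2}/\Pi_j$, and let $b_j$ be the coefficient of $s^{j-1}$ in $Q_j$.

Differentiating the form gives $2\vartheta\langle f,\tilde f\rangle=\langle sf,\tilde f\rangle+\langle f,s\tilde f\rangle$, with an extra term $\langle f,\tilde f\rangle$ when $\beta=4$. Multiplication by $s$, followed by skew projection onto $V_j$, has trace $-b_j$. Hence
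$$
2\vartheta\ln\Pi_j=-b_j\quad(\beta=1),\qquad2\vartheta\ln\Pi_j=-b_j+j/2\quad(\beta=4).\tag{C4}
$$
In both cases it follows that $y_n=b_n-\gamma_n$.

*The real case.* Put $\tilde v(s)=t(s-1)v(s-1)$. Then
$$
v\,\mathcal Df=(\tilde vf)(s-1)-(\tilde vf)(s+1),
$$
and the duplication formula gives $v\tilde v\propto\sqrt t\,w$. Shifting the inner contour by $\pm1$ leaves only the residue of a cotangent at $s'=s$. Therefore
$$
\langle f,\mathcal D\tilde f\rangle=\nu\,(f,\tilde f),\qquad\langle e,\mathcal D\tilde f\rangle=0,
$$
where $\nu$ is a nonzero constant times $\sqrt t$.

The element $Q_n$ is skew-orthogonal to $V_n$ and to itself, and hence to $\mathcal P_{n+1}\supset\mathcal D\mathcal P_{n-1}$. Its polynomial part is thus $\pi_n+y_n\pi_{n-1}$. Pairing with $\mathcal D\pi_{n-1}$ gives
$$
\omega_n=\nu\,y_nh_{n-1},\tag{C5}
$$
so $y_n\ne0$.

Next, $\mathcal D\pi_n$ is skew-orthogonal to $V_n$, so $\mathcal D\pi_n=Q_{n+2}+aQ_{n+1}+a'Q_n$ for some scalars $a,a'$. Pairing with $Q_n$ gives $a=\nu h_n/\omega_n=-\mu_n^2/y_n$. Comparing coefficients by Eq. (C1),
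$$
b_{n+2}=\gamma_n-\chi_n+\mu_n^2/y_n.
$$
With Eq. (C2), this is Eq. (25). With Eq. (C4), it gives $2\vartheta\ln\omega_n=y_n-\mu_n^2/y_n+\chi_n$. Differentiating Eq. (C5) and using Eq. (C2) now yields Eq. (24).

*The quaternion case.* Here $\pi_n$ is skew-orthogonal to $\mathcal P_{n-2}$, so $\pi_n=Q_n-y_nQ_{n-1}+a'Q_{n-2}$. Since $\langle\pi_n,Q_{n-2}\rangle=(\pi_n,\mathcal DQ_{n-2})=h_n$, we get
$$
y_n\,\omega_{n-2}=h_n,\tag{C6}
$$
so again $y_n\ne0$.

Next, $\mathcal DQ_{n-2}$ is orthogonal to $\mathcal P_{n-1}$, so $\mathcal DQ_{n-2}=\pi_n+a\pi_{n-1}$. Pairing with $Q_{n-1}$ gives $a=-\omega_{n-2}/h_{n-1}=\mu_n^2/y_n$. By Eq. (C1),
$$
b_{n-2}=\gamma_n+\chi_{n-2}+\mu_n^2/y_n.
$$
With Eq. (C2), this is Eq. (25). With Eq. (C4), it gives $2\vartheta\ln\omega_{n-2}=\mu_n^2/y_n-y_n+\chi_{n-1}$. Differentiating Eq. (C6) and using Eq. (C2) yields Eq. (24).
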